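# A short proof of the basic facet theorem for a mixed-integer multicommodity flow problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bienstock and Günlük studied the problem of choosing a digraph with all indegrees and outdegrees equal to 2, and routing given demands in it so as to minimize the largest edge load. Their basic facet theorem concerns a cut inequality, given by a source node and a split of the other nodes into two sets. The inequality defines a facet if each set has at least two nodes and receives positive demand from the source. We give a short, self-contained proof, which uses only digraphs obtained by attaching the source to a bidirected cycle. The proof applies whenever each commodity's variable upper-bound constants, finite or infinite, are positive and at least its total demand.

*Keywords:* Mixed-integer programming; Multicommodity flows; Facets

## 1. Introduction

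### 1.1. Problem definition

Let $V=\{1,\dots,n\}$, and let a demand $t_{ij}\ge 0$ be given for each ordered pair of distinct nodes. The task is to

(1) choose a simple digraph on $V$ in which two edges enter and two edges leave every node, and

(2) send $t_{ij}$ units of flow from $i$ to $j$ in this digraph, for all pairs at once,

keeping the largest total flow on an edge as small as possible. The problem comes from reconfigurable lightwave networks [3]. Bienstock and Günlük [1] attacked it with cutting planes. This paper gives a new proof of their facet theorem [1, Theorem 2.2].

### 1.2. Mixed-integer programming formulation

We use the aggregated formulation of [1], in which commodity $h$ consists of all demands with source $h$. Edges are directed, and $ij$ denotes the edge with tail $i$ and head $j\ne i$. For $X\subseteq V\setminus h$ put $t^h(X)=\sum_{i\in X}t_{hi}$, and let $d_h=t^h(V\setminus h)$. The net demands are $s^h_i=t_{hi}$ for $i\ne h$ and $s^h_h=-d_h$. The program ICONG(2) minimizes $z$ subject to $x_{ij}\in\{0,1\}$ and

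$$\sum_{j\ne i}x_{ij}=2\quad\text{for all } i,\tag{1}$$

$$\sum_{j\ne i}x_{ji}=2\quad\text{for all } i,\tag{2}$$

$$0\le f_{hij}\le M^h_{ij}x_{ij}\quad\text{for all } h \text{ and } ij,\tag{3}$$

$$\sum_{j\ne i}f_{hji}-\sum_{j\ne i}f_{hij}=s^h_i\quad\text{for all } h,i,\tag{4}$$

$$\sum_h f_{hij}\le z\quad\text{for all } ij.\tag{5}$$

In [1] the constants in (3) are required to be suitably large, and $M^h_{ij}=d_h$ is offered as one choice. Throughout, we assume only that

$$M^h_{ij}\ge d_h\quad\text{and}\quad M^h_{ij}>0.\tag{6}$$

We allow $M^h_{ij}=\infty$, with $\infty\cdot0=0$, which is the uncapacitated model used in the proofs of [1]. For a commodity with $d_h=M^h_{ij}=0$, see Note (3) in Section 2.

A feasible point is *tight* for an inequality if it satisfies it with equality. A valid inequality *defines a facet* if the affine hull of its tight points has dimension one less than the affine hull of all feasible points.

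### 1.3. What makes the proof shorter?

The argument outlined in [1] starts from a facet theorem for a single commodity on strongly connected digraphs (Lemma 2.3 there), whose proof is left to Günlük's thesis [2]. It then constructs a sequence of digraphs and arborescences (Lemma 2.4). These are used to add the other commodities one at a time, by listing affinely independent points (Lemma 2.5). We have not seen [2], and we know of no other proof.

Here all commodities are treated together, with no auxiliary polyhedron and no dimension count. The main step is a choice of digraphs. We take a bidirected cycle on the nodes other than the source, and divert two of its edges through the source. Under a simple condition on the two edges, the result carries a tight point. Changing one diverted edge then compares two coefficients directly. The only outside result needed is Menger's theorem.

Several ingredients come from earlier work. Identifying a facet through the equations that hold on it is a standard method [5, Chapter I.4]. Perturbing a flow along a cycle is also used in [1]. Diverting edges through a new node is the *pinching* operation from Mader's construction of edge-connected digraphs [4]. Eliminating the edges at one node by means of the degree equations is familiar from travelling salesman polytopes [6]. The inequality itself is a dicut collection inequality in the sense of Rardin and Wolsey [7].

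## 2. The basic facet

Fix a commodity $k$ and a set $S\subset V\setminus k$, and let $T=V\setminus(S\cup k)$. Write

$$x(k,S)=\sum_{j\in S}x_{kj},\qquad f_k(T,S)=\sum_{i\in T,\,j\in S}f_{kij}.$$

**Theorem 2.1** (Bienstock and Günlük [1, Theorem 2.2]). *Assume* (6). *If $2\le|S|\le n-3$, $t^k(S)>0$ and $t^k(T)>0$, then*

$$f_k(T,S)\ \ge\ \bigl(1-x(k,S)\bigr)\,t^k(S)\tag{7}$$

*defines a facet of* ICONG(2).

These hypotheses are in force from now on, and "tight" refers to (7). We call $S$ and $T$ the two *sides*. Each has at least two nodes.

### 2.1. Rings

Place the nodes of $S\cup T$ around a circle so that each side is consecutive, and join neighbors by edges in both directions. We call the resulting digraph a *ring*. Each side induces a bidirected path in it. Because the order within each side is arbitrary, we have:

(R1) Every edge not incident with $k$ lies in some ring. Any two edges inside the same side lie in a common ring.

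Let $e=ij$ and $e'=i'j'$ be edges of a ring $R$, with $i\ne i'$ and $j\ne j'$. Define $R(e,e')$ by replacing $e$ and $e'$ with the four edges $ik,\ kj,\ i'k,\ kj'$. This is a simple digraph on $V$ with all indegrees and outdegrees equal to 2.

Two edges of $R$ are *partners* if their tails are distinct and their heads lie on opposite sides. An edge of $R$ shares its tail with just one other edge, so:

(R2) For $e\in R$, at least four edges of $R$ have their head on the side opposite the head of $e$, and all but at most one of them are partners of $e$.

The next lemma supplies the points we need. In each of them $z$ is taken large enough to satisfy (5).

**Lemma 2.2.**

(a) *In any digraph $R(e,e')$, each commodity $h$ can be routed with at most $d_h/2$ units on every edge.*

(b) *If $e$ and $e'$ are partners, there is a tight point with digraph $R(e,e')$ such that $x(k,S)=1$, $f_k(T,S)=0$, and $f_{hij}<M^h_{ij}$ for all $h$ and $ij$.*

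(c) *For all $u\in T$ and $v\in S$, there is a tight point with $x(k,S)=0$ and $f_{kuv}=f_k(T,S)=t^k(S)$.*

**Proof.** (a) We claim that at least two edges of $R(e,e')$ leave every nonempty set $X\subsetneq V$. This is clear for $X=\{k\}$ and $X=V\setminus k$. Any other $X$ splits the ring, so at least two edges of $R$ leave $X$. If such an edge $ij$ was replaced, then one of $ik$, $kj$ leaves $X$ in its stead. This proves the claim.

By Menger's theorem [8, Chapter 9], a digraph with this property has two edge-disjoint directed paths from any node to any other. Send half of each demand along each of its two paths.

In (b) and (c) we route every commodity $h\ne k$ as in (a). By (6), its flow is then strictly below $M^h_{ij}$ on every edge. It remains to route commodity $k$.

(b) Let $v\in S$ and $w\in T$ be the heads of $e$ and $e'$, so that $k$ has the outgoing edges $kv$ and $kw$. Within the bidirected path on $S$, the paths leading away from $v$ use no edge with head $v$ or $w$. They therefore survive in $R(e,e')$. Serve $S$ through $kv$ and these paths, and serve $T$ in the same way through $kw$. No flow passes between the sides, so the point is tight. Each edge carries at most $\max\{t^k(S),t^k(T)\}<d_k$ units of commodity $k$.

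(c) Take a ring $R$ containing $uv$, and let $w\in T$ be the other neighbor of $u$. The digraph $R(uw,wu)$ is the bidirected cycle obtained by inserting $k$ between $u$ and $w$. Serve $u$ and $S$ along the path $k,u,v,\dots$, and serve $T\setminus u$ along the path $k,w,\dots$. No edge carries more than $d_k$ units of commodity $k$, and the point has the stated properties. □

### 2.2. Proof of Theorem 2.1

Inequality (7) is valid. Indeed, if $x(k,S)\ge1$, its right-hand side is nonpositive. If $x(k,S)=0$, all flow of commodity $k$ entering $S$ comes from $T$, and this flow is at least $t^k(S)$.

Some feasible point is not tight. To see this, let $u,v\in S$ be neighbors in a ring $R$. By Lemma 2.2(a) there is a feasible point with digraph $R(uv,vu)$. It has $x(k,S)=2$, so the right-hand side of (7) is negative.

Now suppose that every tight point satisfies

$$\sum_{ij}\alpha_{ij}x_{ij}+\sum_{h,\,ij}\beta_{hij}f_{hij}+\gamma z=\delta.\tag{8}$$

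We show that (8) is a linear combination of (1), (2), (4) and the equality form of (7). This suffices. If $L$ denotes the solution space of (1), (2) and (4), it shows that the tight points affinely span a hyperplane of $L$, while the point just found lies in $L$ and off that hyperplane.

Increasing $z$ preserves feasibility and tightness, so $\gamma=0$. By adding multiples of the equations (1), (2) and (4) at each node $v\neq k$, we may assume that

$$\alpha_{vk}=\alpha_{kv}=\beta_{hkv}=0\quad\text{for all } v\ne k \text{ and all } h.\tag{9}$$

*Step 1: all $\beta_{huv}$ vanish, except possibly when $h=k$, $u\in T$ and $v\in S$.*

Let $e,e'$ be partners in a ring $R$, and let $C$ be a directed cycle of $R(e,e')$. Starting from the point in Lemma 2.2(b), push a small amount of commodity $h$ around $C$, and raise $z$ if necessary. The new point is feasible. It is also tight, unless $h=k$ and $C$ has an edge from $T$ to $S$. Apart from that case, then,

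$$\sum_{ij\in C}\beta_{hij}=0.\tag{10}$$

Given $v\ne k$, pick $u$ on the other side and a ring $R$ containing $uv$. The edges $uv$ and $vu$ are partners, and $R(uv,vu)$ contains the cycle $k,v,k$. So (9) and (10) give $\beta_{hvk}=0$.

Given distinct $u,v\ne k$, pick a ring $R$ containing $uv$. By (R2), the edge $vu$ has a partner $e'\ne uv$. Then $R(vu,e')$ contains the cycle $k,u,v,k$. So (10) gives $\beta_{huv}=0$, unless $h=k$, $u\in T$ and $v\in S$.

*Step 2: for $u,v\ne k$, the coefficient $\alpha_{uv}$ depends only on the side containing $v$.*

Let $e,e'$ be partners in a ring $R$, and substitute the point of Lemma 2.2(b) into (8). The flow terms vanish by Step 1, and the edges at $k$ contribute nothing by (9). Hence

$$\alpha_e+\alpha_{e'}=\sum_{ij\in R}\alpha_{ij}-\delta.\tag{11}$$

By (R2), any two edges of $R$ with heads in $S$ have a common partner. By (11), they have the same coefficient.

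It now follows from (R1) that all edges inside $S$ have one common coefficient $a$. An edge from $T$ to $S$ lies in some ring, and that ring also has an edge inside $S$, so this edge has coefficient $a$ too. The same argument shows that all edges $uv$ with $u\ne k$ and $v\in T$ have one common coefficient $b$.

*Step 3: the remaining equation is a multiple of* (7).

By Step 2, (9), (1) and (2),

$$\sum_{ij}\alpha_{ij}x_{ij}=a\bigl(2|S|-x(k,S)\bigr)+b\bigl(2|T|-2+x(k,S)\bigr).$$

Thus, after adding multiples of (1) and (2), equation (8) reads

$$\lambda\,x(k,S)+\sum_{u\in T,\,v\in S}\beta_{kuv}f_{kuv}=\delta'$$

with $\lambda=b-a$ and some constant $\delta'$. A point from Lemma 2.2(b) gives $\delta'=\lambda$. The points from Lemma 2.2(c) then give $\beta_{kuv}=\lambda/t^k(S)$ for all $u\in T$ and $v\in S$. So the equation is $\lambda/t^k(S)$ times

$$t^k(S)\,x(k,S)+f_k(T,S)=t^k(S),$$

which is the equality form of (7). □

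**Notes**

(1) Under the hypotheses of the theorem, the proof also shows that the feasible points affinely span $L$. The dimension formula [1, Lemma 2.1] is therefore a consequence in this case, rather than an ingredient.

(2) The hypothesis $t^k(T)>0$ was used only to keep commodity $k$ strictly below its bounds in Lemma 2.2(b). It can be dropped if $M^k_{ij}>d_k$ for all $ij$.

(3) If a commodity $h$ has $d_h=0$ and all $M^h_{ij}=0$, its flow variables are identically zero and can be deleted. The proof does not depend on which commodities other than $k$ are present. Hence the theorem holds for the choice $M^h_{ij}=d_h$ even when some nodes send no traffic.

## 3. Concluding remarks

Using both orientations of the cycle is what keeps the proof short. Whichever two partners are diverted, the source can still serve each side separately, and every cut retains two edges in each direction. The first property gives tight points, and the second leaves room to perturb the other commodities.

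We have treated the formulation (1)–(5), for which the theorem is stated in [1]. We make no claim about the modified formulations also discussed there, in which some flow variables are fixed at zero or the constants in (3) are lowered below $d_h$.
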